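\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{eucal}
\usepackage{hyperref}

\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\LC}{LC}
\DeclareMathOperator{\dom}{dom}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}[thm]{Example}
\numberwithin{equation}{section}

\title[Bounds on hypothesis classes]{Bounds on Hypothesis Classes for Query Learning and Large Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove lower bounds on the VC-dimension of any class which separates opposite Hamming balls, and use them to answer two questions about hypothesis classes. First, we determine when a concept class can be learned with polynomially many equivalence queries from a hypothesis class of polynomial dimension: this happens exactly when its Littlestone dimension and its dual VC-dimension are both polynomial. There are classes of Littlestone dimension $d$ for which learning in $q$ queries requires hypotheses of VC-dimension $2^{d-O(\sqrt d)}/q$, and this tradeoff is nearly exact.

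Second, we show that for each fixed margin, every total class which disambiguates the large-margin halfspaces in $\R^n$ has VC-dimension $\Omega(n/\log n)$. This answers a question of Alon, Hanneke, Holzman and Moran, and is optimal up to the logarithm. As a consequence in model theory, no NIP theory can define the inner product of an infinite-dimensional Hilbert space.
\end{abstract}

\maketitle

\section{Introduction}

Let $\mc C\subseteq\mc H$ be families of subsets of a set $X$, called the \emph{concept class} and the \emph{hypothesis class}. In learning with equivalence queries (EQ) \cite{angluin}, a teacher holds a target $A\in\mc C$ and a learner repeatedly proposes sets $B\in\mc H$. Each wrong proposal is answered with a point of $A\triangle B$, chosen by the teacher, and the process ends when the learner proposes $A$. We write $\LC^{EQ}(\mc C,\mc H)$ for the number of queries made by an optimal learner in the worst case.\footnote{Equivalently, $\LC^{EQ}(\mc C,\mc H)-1$ is the optimal mistake bound for online learning of $\mc C$ with predictors from $\mc H$.}

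When every subset of $X$ is allowed as a hypothesis, the number of queries is $d+1$, where $d=\Ldim(\mc C)$ is the Littlestone dimension \cite{littlestone}. When $\mc H=\mc C$, it may be infinite. Chase and Freitag \cite[Section 2.2]{CF} asked whether learning can always be made possible by a hypothesis class of about the same complexity as $\mc C$. They found an $\mc H$ with $\Ldim(\mc H)=d$ for which $(d+1)^d$ equivalence queries suffice, and $d^2+1$ queries suffice if membership queries are also allowed \cite[Theorems 2.6, 2.14 and 2.24]{CF}. Hanneke, Livni and Moran \cite{HLM} reduced the number of equivalence queries to $O(d)$ by using majority votes as hypotheses. Their bound on the dimension of $\mc H$ involves the dual VC-dimension $\VC^*(\mc C)$, which can be as large as $2^d$. So each of the two constructions has an exponential cost, paid in queries by the first and in the dimension of $\mc H$ by the second.

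In section \ref{queries} we show that this cost cannot be avoided, and identify the classes which must pay it. By Corollary \ref{product}, whenever $2\le v\le\VC^*(\mc C)$, \emph{every} hypothesis class satisfies
\[
\VC(\mc H)\cdot\LC^{EQ}(\mc C,\mc H)\ \ge\ v\,e^{-O(\sqrt{\ln v})}.
\]
Theorem \ref{tradeoff} gives classes for which this is nearly attained throughout the range of possible query bounds. Theorem \ref{characterization} characterizes the families of concept classes which are efficiently EQ-learnable with hypotheses of polynomial dimension. Behind these results is Theorem \ref{SCdual}, an inequality between dual VC-dimension and the strong consistency dimension of \cite{BCGS}. Dual VC-dimension was used in a similar role in \cite{CCHMY}, as an obstruction to embedding a class in an extremal class.

In section \ref{margin} we turn to halfspaces on the unit sphere of $\R^n$ with margin $\gamma$. These are partial concepts: the vector $w$ labels the point $u$ only when $|\langle u,w\rangle|\ge\gamma$. The Perceptron algorithm learns them with $1/\gamma^2$ mistakes in every dimension. Alon, Hanneke, Holzman and Moran \cite{AHHM} asked whether the missing labels can be filled in so that the resulting total class has VC-dimension bounded in terms of $\gamma$ alone. If so, learning with a margin would be a special case of learning a VC class. Arguments based on the Borsuk--Ulam theorem rule out completions of bounded sign-rank \cite{HHM} and of bounded Littlestone dimension \cite{BHHLT}. Both are stronger requirements than bounded VC-dimension, and as far as we know the original question had remained open; see \cite{CMW} for its relation to topology. Theorem \ref{disambiguation} shows that every completion has VC-dimension
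\[
\Omega\left((1-\gamma)^3\,\frac{n}{\log n}\right).
\]
Halfspaces with no margin form a completion of VC-dimension $n$, so a fixed margin saves at most a logarithmic factor. We close that section with a consequence for the independence property in model theory.

All of the lower bounds come from Theorem \ref{main}, which we prove in section \ref{balls}. The proof is elementary, and its only outside ingredient is Haussler's packing bound. We do not know whether the logarithm in the last display can be removed. We also make no progress on the linear sample compression conjecture recalled in \cite[Section 5]{CF}.

\section{Covering Hamming balls by a VC class}\label{balls}

Suppose that for each $y$ in the cube $Q_n=\{-1,1\}^n$ we are given a set $H_y\subseteq Q_n$ which contains the Hamming ball of radius $k$ about $y$, and that on average these sets omit a third of the cube. We will show that if $k$ is proportional to $n$, then the sets $H_y$ have nearly linear VC-dimension. To get sharp bounds in section \ref{queries}, we allow the center $y$ to have zero coordinates, on which no condition is placed.\footnote{The use of sparse centers is suggested by the spread lemma of \cite{ALWZ}, although we do not apply that lemma. For section \ref{margin} one may take $\lambda=1$ and $\kappa=2$ throughout.} For $x\in Q_n$ and $y\in\{-1,0,1\}^n$, let
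\[
\delta(x,y)=|\{i \mid x_iy_i=-1\}|\qquad\text{and}\qquad |y|=|\{i\mid y_i\ne0\}|.
\]

\subsection{Two standard estimates}

\begin{defn}
For $0<\lambda\le1$, let $\pi_\lambda$ be the distribution on $\{-1,0,1\}$ with $\pi_\lambda(1)=\pi_\lambda(-1)=\lambda/2$. Call the pair $(\lambda,\kappa)$ \emph{admissible} if $0<\kappa\le2$ and, for all real $s$,
\begin{equation}\label{mgf}
\E_{a\sim\pi_\lambda}e^{sa}=1-\lambda+\lambda\cosh s\ \le\ e^{\kappa s^2/4}.
\end{equation}
\end{defn}

\begin{lem}\label{admissible}
The pair $(1,2)$ is admissible, and so is $(e^{-r},8/r)$ for every $r\ge4$.
\end{lem}

\begin{proof}
The first claim is the inequality $\cosh s\le e^{s^2/2}$. Now let $\lambda=e^{-r}$. If $|s|\ge r/2$, the left side of \eqref{mgf} is at most $e^{|s|}\le e^{2s^2/r}$. If $|s|\le r/2$, we use $\cosh s-1\le\frac12s^2e^{|s|}$ to bound it by
\[
1+\tfrac12s^2e^{-r/2}\le1+s^2/r\le e^{2s^2/r}.\qedhere
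\]
\end{proof}

The first estimate says that a large event cannot bias many coordinates. It is a form of the level-one inequality; see for instance \cite{talagrand}.

\begin{lem}\label{levelone}
Let $(\lambda,\kappa)$ be admissible, and let $(y_i)_{i\in J}$ be finitely many independent random variables with distribution $\pi_\lambda$. For every event $c$ of positive probability,
\[
\sum_{i\in J}\E[y_i\mid c]^2\le\kappa\ln\frac1{\Pr(c)}.
\]
\end{lem}

\begin{proof}
Put $t_i=\E[y_i\mid c]$ and $\tau=\sum_it_i^2$. By Jensen's inequality on $c$, followed by independence and \eqref{mgf},
\[
\Pr(c)\,e^{2\tau/\kappa}\le\E\exp\Big(\frac2\kappa\sum_{i\in J}t_iy_i\Big)\le e^{\tau/\kappa}.\qedhere
\]
\end{proof}

The second estimate is the only property of VC-dimension that we need.

\begin{fact}\cite[Corollary 1]{haussler}\label{packing}
Let $\mc H$ be a family of VC-dimension $h$ on a finite probability space $(\Omega,P)$, and let $0<\epsilon\le1$. A subfamily in which any two distinct members $B,B'$ satisfy $P(B\triangle B')\ge\epsilon$ has at most $e(h+1)(2e/\epsilon)^h$ members.
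\end{fact}

Take a maximal such subfamily with $\epsilon=1/(48n)$, and assign each member of $\mc H$ to a nearest member of the subfamily. For $h\ge1$ we have $e(h+1)\le(2e)^h$, and $192e^2<1500$. So we obtain a partition of $\mc H$ into at most $(1500n)^h$ parts such that
\begin{equation}\label{diameter}
P(B\triangle B')\le\frac1{24n}\quad\text{whenever $B$ and $B'$ lie in the same part.}
\end{equation}

\subsection{Fixing one coordinate}\label{onestep}

For this subsection, fix an admissible pair $(\lambda,\kappa)$ and let $Y$ be the support of the product distribution $\pi_\lambda^n$. Fix also sets $H_y\subseteq Q_n$, for $y\in Y$, which form a family of VC-dimension $h\ge1$. Put
\[
D=h\ln(1500n).
\]

By \eqref{diameter}, about $D$ bits of information about $y$ suffice to predict whether $x\in H_y$, as long as $x$ and $y$ are \emph{independent}. This is the observation of Kremer, Nisan and Ron \cite{KNR}. The difficulty is that the pairs with $\delta(x,y)$ small are exponentially rare among independent pairs, so the prediction could fail on all of them. We therefore approach these pairs gradually. We fix the coordinates of $x$ one at a time, restricting $y$ to be compatible with each choice, and we compute a new partition at each step. A potential function ensures that we pay only a small fraction of $D$ for each partition. The coordinate-by-coordinate scheme is in the spirit of the density increment argument of Frankl and R\"odl \cite{FR} and of Eldan's stochastic localization \cite{eldan}, and the potential is the familiar one from the method of exponential weights.

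\begin{defn}
A \emph{restriction} is a partial function $\rho:\{1,\ldots,n\}\to\{-1,1\}$. The coordinates outside $\dom(\rho)$ are \emph{free}.
\begin{itemize}
\item Let $Q_\rho$ be the set of $x\in Q_n$ which extend $\rho$, and let
\[
f_\rho(y)=|H_y\cap Q_\rho|\,/\,|Q_\rho|.
\]
\item Let $\mu_\rho(y)=\pi_\lambda^n(y)\prod_{i\in\dom(\rho)}(1+\rho(i)y_i)$.
\item For $\Lambda>0$, the \emph{potential} of $\rho$ is
\[
\Phi(\rho,\Lambda)=-\ln\sum_{y\in Y}\mu_\rho(y)\,e^{-\Lambda f_\rho(y)}.
\]
\end{itemize}
\end{defn}

Since $\pi_\lambda$ is symmetric, $\mu_\rho$ is a product probability measure. Under $\mu_\rho$ the free coordinates have distribution $\pi_\lambda$, while $y_i\in\{0,\rho(i)\}$ for $i\in\dom(\rho)$. Note that $0\le\Phi(\rho,\Lambda)\le\Lambda$. One should think of $\Phi(\rho,\Lambda)/\Lambda$ as a soft minimum of $f_\rho$.

\begin{lem}\label{step}
Let $\rho$ have $m\ge1$ free coordinates, let $\Lambda>0$, and put
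\[
\Lambda'=\Big(1+\frac\kappa m\Big)\Lambda,\qquad a=\frac\kappa m\big(\Phi(\rho,\Lambda)+D\big).
\]
If $a\le\frac12$, then $\rho$ has an extension $\rho'$ with $m-1$ free coordinates such that
\[
\Phi(\rho',\Lambda')\le\Phi(\rho,\Lambda)+a+a^2+\frac{\Lambda'}{12n}.
\]
\end{lem}

\begin{proof}
Let $J$ be the set of free coordinates. For $i\in J$ and $b\in\{-1,1\}$, let $\rho^{i,b}$ extend $\rho$ by $i\mapsto b$, and put $Z_{i,b}=\exp(-\Phi(\rho^{i,b},\Lambda'))$. We look for a pair $(i,b)$ for which $Z_{i,b}$ is large.

Apply \eqref{diameter} to the uniform distribution on $Q_\rho$. This divides the support of $\mu_\rho$ into at most $e^D$ nonempty \emph{cells} such that, for $y$ and $y'$ in the same cell, $H_y$ and $H_{y'}$ differ on at most a $1/(24n)$ fraction of $Q_\rho$. In each cell $c$, choose an element $y_c$ minimizing $f_\rho$. Write
\[
\mu_c=\mu_\rho(c),\qquad t_{c,i}=\E_{\mu_\rho}[y_i\mid c],\qquad g_c=f_\rho(y_c),\qquad g_c^{i,b}=f_{\rho^{i,b}}(y_c).
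\]
The sets $Q_{\rho^{i,1}}$ and $Q_{\rho^{i,-1}}$ are the two halves of $Q_\rho$. Hence
\[
g_c^{i,1}+g_c^{i,-1}=2g_c,\qquad\text{and}\qquad f_{\rho^{i,b}}(y)\le g_c^{i,b}+\frac1{12n}\quad\text{for all }y\in c.
\]
Also $\mu_{\rho^{i,b}}(y)=(1+by_i)\mu_\rho(y)$, so that $\mu_{\rho^{i,b}}(c)=(1+bt_{c,i})\mu_c$. With $\theta=e^{-\Lambda'/(12n)}$, it follows that
\[
Z_{i,b}\ge\theta\sum_c\mu_c(1+bt_{c,i})\,e^{-\Lambda'g_c^{i,b}}.
\]

We have no control over the individual numbers $g_c^{i,b}$, but we know their sum over $b$. By the Cauchy--Schwarz inequality,
\[
\max_bZ_{i,b}\ge\sqrt{Z_{i,1}Z_{i,-1}}\ge\theta\sum_c\mu_c\sqrt{1-t_{c,i}^2}\;e^{-\Lambda'g_c}.
\]
Average this over $i\in J$. Setting
\[
q_c=\mu_ce^{-\Lambda g_c},\qquad s_c=\frac1m\sum_{i\in J}\sqrt{1-t_{c,i}^2},\qquad w_c=e^{-\kappa\Lambda g_c/m},
\]
we obtain
\begin{equation}\label{averaged}
\max_{i,b}Z_{i,b}\ge\theta\sum_cq_cs_cw_c.
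\end{equation}

Since $\sqrt{1-t^2}\ge1-t^2$, Lemma \ref{levelone} gives $s_c\ge1-\frac\kappa m\ln(1/\mu_c)$. We also have $w_c\ge1-\frac\kappa m\Lambda g_c$. Both $s_c$ and $w_c$ lie in $[0,1]$, so
\begin{equation}\label{percell}
s_cw_c\ge s_c+w_c-1\ge1-\frac\kappa m\ln\frac1{q_c}.
\end{equation}
Let $Z=\sum_cq_c$. By the choice of the elements $y_c$, we have $Z\ge e^{-\Phi(\rho,\Lambda)}$. The numbers $q_c/Z$ form a distribution on at most $e^D$ cells, and so their entropy is at most $D$. Therefore
\begin{equation}\label{entropy}
\sum_cq_c\ln\frac1{q_c}\le Z\Big(D+\ln\frac1Z\Big)\le Z\big(D+\Phi(\rho,\Lambda)\big).
\end{equation}
Combining \eqref{averaged}, \eqref{percell} and \eqref{entropy},
\[
\max_{i,b}Z_{i,b}\ge\theta Z(1-a)\ge\theta\,e^{-\Phi(\rho,\Lambda)}(1-a).
\]
Let $\rho'=\rho^{i,b}$ for a maximizing pair, take logarithms, and use $-\ln(1-a)\le a+a^2$, which holds for $0\le a\le\frac12$.
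\end{proof}

\subsection{The lower bound}

Apart from two small error terms, Lemma \ref{step} multiplies both $\Phi+D$ and $\Lambda$ by $1+\kappa/m$. Their ratio therefore hardly increases, even over almost $n$ steps.

\begin{thm}\label{main}
Let $(\lambda,\kappa)$ be admissible, let $1\le k\le n$ be integers, and let $Y$ be the support of $\pi_\lambda^n$. Suppose that the sets $H_y\subseteq Q_n$, for $y\in Y$, satisfy the following.
\begin{description}
\item[(i)] If $\delta(x,y)\le k$, then $x\in H_y$.
\item[(ii)] $\Pr(x\in H_y)\le\frac23$, where $x$ is uniform on $Q_n$ and $y\sim\pi_\lambda^n$ is independent of $x$.
\end{description}
Then the VC-dimension $h$ of $\{H_y\mid y\in Y\}$ satisfies
\[
h\ln(1500n)>\frac k{600}\Big(\frac kn\Big)^\kappa.
\]
\end{thm}

\begin{proof}
If $h=0$, then all of the sets $H_y$ are equal. Taking $y=x$ in (i) shows that they equal $Q_n$, contrary to (ii). So $h\ge1$, and we may use the notation of subsection \ref{onestep}. Suppose, toward a contradiction, that $D\le\frac k{600}(k/n)^\kappa$.

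Define $\Lambda_n=12D$ and $\Lambda_{m-1}=(1+\kappa/m)\Lambda_m$ for $k<m\le n$. For $k\le m\le n$,
\begin{equation}\label{Lambda}
\Lambda_m\le12D\exp\Big(\kappa\sum_{j=k+1}^n\frac1j\Big)\le12D\Big(\frac nk\Big)^\kappa\le\frac k{50}.
\end{equation}
For $m=n,n-1,\ldots,k$ we construct a restriction $\rho_m$ with $m$ free coordinates such that
\begin{equation}\label{invariant}
R_m:=\frac{\Phi(\rho_m,\Lambda_m)+D}{\Lambda_m}\le\frac34+\sum_{j=m+1}^n\Big(\frac1{12n}+\frac{2k}{25j^2}\Big).
\end{equation}
As $\sum_{j>k}j^{-2}\le1/k$, the right side is always at most $\frac34+\frac1{12}+\frac2{25}<1$.

Let $\rho_n$ be empty. By Jensen's inequality and (ii), $\Phi(\rho_n,\Lambda_n)\le\frac23\Lambda_n$, and so $R_n\le\frac23+\frac1{12}=\frac34$.

Now suppose that $m>k$ and that $\rho_m$ has been constructed. Since $R_m<1$ and $\kappa\le2$, the number $a$ of Lemma \ref{step} satisfies
\[
a=\frac{\kappa\Lambda_mR_m}m\le\frac{2\Lambda_m}m\le\frac1{25},
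\]
by \eqref{Lambda}. The lemma provides an extension $\rho_{m-1}$ with
\[
\Phi(\rho_{m-1},\Lambda_{m-1})+D\le\Big(1+\frac\kappa m\Big)\big(\Phi(\rho_m,\Lambda_m)+D\big)+a^2+\frac{\Lambda_{m-1}}{12n}.
\]
Dividing by $\Lambda_{m-1}$ and using \eqref{Lambda} again,
\[
R_{m-1}\le R_m+\frac{4\Lambda_m}{m^2}+\frac1{12n}\le R_m+\frac{2k}{25m^2}+\frac1{12n}.
\]
This proves \eqref{invariant} for $m-1$ and completes the construction.

In particular, $R_k<1$. On the other hand, let $x\in Q_{\rho_k}$ and let $y$ be in the support of $\mu_{\rho_k}$. Then $x_iy_i=-1$ can hold only at the $k$ free coordinates, so $x\in H_y$ by (i). Thus $f_{\rho_k}$ is identically $1$ on the support of $\mu_{\rho_k}$. This gives $\Phi(\rho_k,\Lambda_k)=\Lambda_k$ and $R_k>1$, a contradiction.
\end{proof}

Some dependence on $k/n$ is necessary.

\begin{exam}
Take $\lambda=1$ and let $H_y=\{x\in Q_n\mid|\sum_ix_i-\sum_iy_i|\le2k\}$. These sets satisfy (i). They are preimages of intervals under a single function, so they have VC-dimension at most $2$. They also satisfy (ii) when $k$ is a sufficiently small multiple of $\sqrt n$.
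\end{exam}

In our applications, condition (ii) will come from symmetry.

\begin{defn}
A set $B\subseteq Q_n$ is a \emph{$k$-separator} for $y\in\{-1,0,1\}^n$ if $x\in B$ and $-x\notin B$ whenever $\delta(x,y)\le k$.
\end{defn}

\begin{cor}\label{separators}
Let $(\lambda,\kappa)$ be admissible, let $1\le k\le n$, and let $Y_0\subseteq\{-1,0,1\}^n$ satisfy $\pi_\lambda^n(Y_0)\ge\frac23$. If a family $\mc H$ of subsets of $Q_n$ contains a $k$-separator for every $y\in Y_0$, then
\[
\VC(\mc H)\ge\frac n{1200\ln(1500n)}\Big(\frac kn\Big)^{1+\kappa}.
\]
\end{cor}

\begin{proof}
Choose a $k$-separator $H_y\in\mc H$ for each $y\in Y_0$. The operation $B\mapsto\{x\mid-x\notin B\}$ takes $k$-separators for $y$ to $k$-separators for $y$, preserves the VC-dimension of a family, and replaces $|B|$ by $2^n-|B|$. After applying it to all of the sets $H_y$ if necessary, we may assume that $\Pr(x\in H_y\mid y\in Y_0)\le\frac12$.

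For $y\notin Y_0$, put $H_y=Q_n$. Now (i) of Theorem \ref{main} holds, and so does (ii), since $\Pr(x\in H_y)\le1-\frac12\pi_\lambda^n(Y_0)\le\frac23$. Adding one set to a family raises its VC-dimension by at most one, so
\[
(\VC(\mc H)+1)\ln(1500n)>\frac n{600}\Big(\frac kn\Big)^{1+\kappa}.
\]
Finally, $Y_0$ has measure greater than $\frac12$, so it contains some $y$ together with $-y$. No set is a $k$-separator for both. Hence $\VC(\mc H)\ge1$, and $\VC(\mc H)+1\le2\VC(\mc H)$.
\end{proof}

\section{Hypothesis classes for efficient EQ-learning}\label{queries}

Throughout this section, $\mc C\subseteq\mc H$ are set systems on an arbitrary set $X$.

\subsection{Strong consistency dimension and dual VC-dimension}

\begin{defn}\cite{BCGS,CF}
A partial function $P:X\to\{0,1\}$ is \emph{$K$-consistent} with $\mc C$ if, on every set of at most $K$ points of its domain, it agrees with some concept of $\mc C$. The \emph{strong consistency dimension} $\SC(\mc C,\mc H)$ is the least $K$ such that each $K$-consistent partial function extends to a member of $\mc H$, or $\infty$ if there is no such $K$.
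\end{defn}

\begin{prop}\cite{BCGS}, \cite[Theorem 2.20]{CF}\label{SClower}
$\SC(\mc C,\mc H)\le\LC^{EQ}(\mc C,\mc H)$.
\end{prop}

\begin{proof}
Suppose $P$ is $q$-consistent and has no extension in $\mc H$. The teacher can answer each of the first $q$ queries with a point at which the hypothesis disagrees with $P$. Some concept agrees with $P$ on all of these points, and that concept has not been learned in $q$ queries.
\end{proof}

\begin{defn}
The \emph{dual VC-dimension} $\VC^*(\mc C)$ is the supremum of the integers $v$ for which there are $A_1,\ldots,A_v\in\mc C$ such that all $2^v$ regions of their Venn diagram are nonempty.
\end{defn}

In general, the dual VC-dimension can be exponential in the VC-dimension \cite{assouad}. The next theorem shows that a large gap forces a large strong consistency dimension. For instance, taking $\mc H=\mc C$, a class of bounded strong consistency dimension and VC-dimension $h\ge2$ has dual VC-dimension $O(h\log h)$.

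\begin{thm}\label{SCdual}
There is an absolute constant $c_0>0$ with the following property. If $v,K\ge2$ are integers with $\VC^*(\mc C)\ge v$ and $\SC(\mc C,\mc H)\le K$, then
\[
\VC(\mc H)\ge c_0\,\frac v{K\,e^{6\sqrt{\ln(4K)}}\,\ln v}.
\]
\end{thm}

\begin{proof}
Put
\[
n=\lfloor v/2\rfloor,\qquad r=\sqrt{8\ln(4K)},\qquad\lambda=e^{-r},\qquad\kappa=8/r,\qquad k=\Big\lfloor\frac{\lambda n}{2K}\Big\rfloor.
\]
Then $r\ge\sqrt{8\ln8}>4$, so $(\lambda,\kappa)$ is admissible by Lemma \ref{admissible}. Note that $n\ge v/3$ and $2r\le6\sqrt{\ln(4K)}$. If $k\le2$, then $v<18Ke^r$, and the theorem follows from $\VC(\mc H)\ge1$. So assume $k\ge3$. Then $\lambda n\ge12$ and $k/n\ge\lambda/(4K)$.

As $\VC^*(\mc C)\ge2n$, there are concepts $A_{i,b}\in\mc C$, for $1\le i\le n$ and $b\in\{-1,1\}$, and distinct points $p_x\in X$, for $x\in Q_n$, such that
\[
p_x\in A_{i,b}\quad\text{iff}\quad x_i=b.
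\]
Let $Y_0=\{y\in\{-1,0,1\}^n\mid|y|>Kk\}$. Under $\pi_\lambda^n$, the variable $|y|$ has mean $\lambda n$ and variance at most $\lambda n$. Since $Kk\le\lambda n/2$, Chebyshev's inequality gives $\pi_\lambda^n(Y_0)\ge1-4/(\lambda n)\ge\frac23$.

For $y\in Y_0$, define a partial function $P_y$ by
\[
P_y(p_x)=\begin{cases}1&\delta(x,y)\le k\\0&\delta(-x,y)\le k,\end{cases}
\]
leaving it undefined at all other points. The two cases are exclusive, because $\delta(x,y)+\delta(-x,y)=|y|>2k$. Consider the $|y|$ concepts $A_{i,y_i}$ with $y_i\ne0$. At each point of $\dom(P_y)$, at most $k$ of them disagree with $P_y$. As $|y|>Kk$, on any $K$ points one of them agrees with $P_y$. So $P_y$ is $K$-consistent with $\mc C$, and it has an extension $B_y\in\mc H$.

The set $\{x\in Q_n\mid p_x\in B_y\}$ is a $k$-separator for $y$, and these sets form a family of VC-dimension at most $\VC(\mc H)$. By Corollary \ref{separators},
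\[
\VC(\mc H)\ge\frac n{1200\ln(1500n)}\,(4Ke^r)^{-(1+8/r)}.
\]
By the choice of $r$, we have $(4Ke^r)^{1+8/r}=4Ke^{2r+8}$. Since $\ln(1500n)\le11\ln v$, the theorem follows.
\end{proof}

\begin{cor}\label{product}
If $v\ge2$ is an integer with $\VC^*(\mc C)\ge v$, then
\[
\VC(\mc H)\cdot\LC^{EQ}(\mc C,\mc H)\ge v\,e^{-O(\sqrt{\ln v})},
\]
where the implied constant is absolute.
\end{cor}

\begin{proof}
Let $q=\LC^{EQ}(\mc C,\mc H)$. As $\mc C$ has at least two members, $q\ge2$ and $\VC(\mc H)\ge1$. If $q\ge v$, there is nothing to prove. Otherwise, Proposition \ref{SClower} lets us apply Theorem \ref{SCdual} with $K=q<v$.
\end{proof}

Randomization does not help the learner. Suppose that a randomized learner finds every target within $q$ queries with probability at least $\frac12$, against every teacher, and run the proof of Theorem \ref{SCdual} with $K=2q$. If some $P_y$ had no extension in $\mc H$, the teacher could answer as in Proposition \ref{SClower} whenever that answer is truthful. For each outcome of its coins, the learner would then find at most $qk<|y|/2$ of the $|y|$ targets $A_{i,y_i}$, a contradiction. So every $P_y$ extends to a member of $\mc H$, which is all that the proof uses.

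\subsection{Trading queries for dimension}

Corollary \ref{product} is nearly sharp for a very simple class. For $d\ge1$, let $\mc D_d$ consist of the $2^d$ sets $\{x\mid x_i=1\}$ in $X=\{0,1\}^{2^d}$. Then $\VC^*(\mc D_d)=2^d$. Index the coordinates by the binary strings of length $d$, and consider the $d$ points whose $i$th coordinates are the digits of $i$. These points are shattered, and $|\mc D_d|=2^d$, so $\VC(\mc D_d)=\Ldim(\mc D_d)=d$.

\begin{thm}\label{tradeoff}
Let $2(d+1)\le q\le2^d$.
\begin{description}
\item[(i)] Every $\mc H\supseteq\mc D_d$ with $\LC^{EQ}(\mc D_d,\mc H)\le q$ has $\VC(\mc H)\ge2^{d-O(\sqrt d)}/q$.
\item[(ii)] Some $\mc H\supseteq\mc D_d$ with $\LC^{EQ}(\mc D_d,\mc H)\le q$ has $\VC(\mc H)\le\Ldim(\mc H)\le5d\,2^d/q$.
\end{description}
\end{thm}

\begin{proof}
Part (i) is Corollary \ref{product}. For (ii), let $s=\lceil4\cdot2^d/q\rceil\le5\cdot2^d/q$, and let $\mc H$ consist of the majority votes of the nonempty sets of at most $s$ concepts, with ties resolved as $1$. Then $|\mc H|\le2^{ds}$, so $\Ldim(\mc H)\le ds$.

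The learner keeps the set $V$ of concepts consistent with the counterexamples so far, and proposes the majority vote of $\min\{s,|V|\}$ members of $V$. A counterexample eliminates at least half of the voters. So at most $2\cdot2^d/s\le q/2$ counterexamples arrive while $|V|\ge s$, and at most $d$ arrive afterwards. The total number of queries is at most $q/2+d+1\le q$.
\end{proof}

In particular, any hypothesis class for $\mc D_d$ of dimension $2^{o(d)}$ requires $2^{d-o(d)}$ queries. This applies to the class of Littlestone dimension $d$ in \cite[Theorem 2.14]{CF}, and to every possible replacement for it. In the other direction, any online learner for $\mc D_d$ with a mistake bound polynomial in $d$ uses a set of predictors of VC-dimension at least $2^{d-o(d)}$. So the exponential in the dimension bound of \cite{HLM} is also necessary.

\subsection{Efficient learning with hypotheses of small dimension}

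For general classes, the upper bound we need is due to Hanneke, Livni and Moran. Their hypotheses are majority votes of $O(\VC^*(\mc C))$ concepts.

\begin{fact}\cite[Section 2]{HLM}\label{majority}
Suppose $\Ldim(\mc C)=d$ and $\VC^*(\mc C)=v$, with $1\le d,v<\infty$. There is $\mc H\supseteq\mc C$ such that $\LC^{EQ}(\mc C,\mc H)=O(d)$ and $\Ldim(\mc H)=O(dv\log(2v))$.
\end{fact}

\begin{thm}\label{characterization}
For a sequence $(\mc C_n)_{n\in\mathbb N}$ of nonempty concept classes, the following are equivalent.
\begin{description}
\item[(i)] There are $\mc H_n\supseteq\mc C_n$ such that $\LC^{EQ}(\mc C_n,\mc H_n)$ and $\VC(\mc H_n)$ are polynomially bounded in $n$.
\item[(ii)] There are $\mc H_n\supseteq\mc C_n$ such that $\LC^{EQ}(\mc C_n,\mc H_n)$ and $\Ldim(\mc H_n)$ are polynomially bounded in $n$.
\item[(iii)] $\Ldim(\mc C_n)$ and $\VC^*(\mc C_n)$ are polynomially bounded in $n$.
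\end{description}
\end{thm}

\begin{proof}
(iii) $\Rightarrow$ (ii): Use Fact \ref{majority}. If one of the two dimensions of $\mc C_n$ is zero, then $|\mc C_n|\le2$ and we may take $\mc H_n=\mc C_n$.

(ii) $\Rightarrow$ (i): The VC-dimension is at most the Littlestone dimension.

(i) $\Rightarrow$ (iii): By \cite{littlestone}, $\Ldim(\mc C_n)<\LC^{EQ}(\mc C_n,\mc H_n)$. By Corollary \ref{product}, $\VC^*(\mc C_n)$ is at most a constant multiple of $\big(1+\VC(\mc H_n)\cdot\LC^{EQ}(\mc C_n,\mc H_n)\big)^2$.
\end{proof}

When membership queries are also allowed, polynomial Littlestone dimension alone implies the analogue of (ii), by \cite[Theorems 2.14 and 2.24]{CF}. So, for a learner confined to hypotheses of polynomial dimension, it is the dual VC-dimension which decides whether membership queries can be dispensed with.

\section{Disambiguation of large-margin halfspaces}\label{margin}

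Let $S^{n-1}$ be the unit sphere in $\R^n$ and let $0<\gamma<1$. For $w\in S^{n-1}$, the \emph{halfspace with margin $\gamma$} is the partial function on $S^{n-1}$ given by
\[
L_w(u)=\begin{cases}1&\langle u,w\rangle\ge\gamma\\0&\langle u,w\rangle\le-\gamma\\\text{undefined}&\text{otherwise.}\end{cases}
\]

\begin{defn}\cite{AHHM}
A set system $\mc H$ on $S^{n-1}$ \emph{disambiguates} the halfspaces with margin $\gamma$ if every restriction of every $L_w$ to a finite set extends to a member of $\mc H$.\footnote{This is weaker than requiring each $L_w$ itself to extend to a member of $\mc H$, so our lower bound covers that notion too.}
\end{defn}

\begin{thm}\label{disambiguation}
If $\mc H$ disambiguates the halfspaces with margin $\gamma$ on $S^{n-1}$, then
\[
\VC(\mc H)\ge\frac{(1-\gamma)^3\,n}{10^5\ln(1500n)}.
\]
In particular, for every $\gamma<1$, the halfspaces with margin $\gamma$ in an infinite-dimensional Hilbert space have no disambiguation of finite VC-dimension.
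\end{thm}

\begin{proof}
Let $k=\lfloor(1-\gamma)n/2\rfloor$. Since $L_w(w)=1$ and $L_{-w}(w)=0$, we have $\VC(\mc H)\ge1$, which suffices if $k=0$. So assume $k\ge1$. Then $k/n\ge(1-\gamma)/4$.

Identify $x\in Q_n$ with the unit vector $x/\sqrt n$. The inner product of the unit vectors corresponding to $x,y\in Q_n$ is $1-2\delta(x,y)/n$, which is at least $\gamma$ when $\delta(x,y)\le k$. In that case $L_y(x)=1$ and $L_y(-x)=0$. As $Q_n$ is finite, the trace of $\mc H$ on $Q_n$ contains a $k$-separator for every $y\in Q_n$. Corollary \ref{separators}, with $(\lambda,\kappa)=(1,2)$ and $Y_0=Q_n$, gives
\[
\VC(\mc H)\ge\frac n{1200\ln(1500n)}\cdot\frac{(1-\gamma)^3}{64}.
\]
The last statement follows by restricting to subspaces of finite dimension.
\end{proof}

The sets $\{u\mid\langle u,w\rangle>0\}$ form a disambiguation of VC-dimension $n$. So for fixed $\gamma$, the theorem determines the least VC-dimension of a disambiguation up to a factor $O(\log n)$. The proof uses only points and normal vectors from the cube, and so the same bound holds for every total completion of the gap Hamming distance matrix.

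\subsection{The independence property}

A first order formula $\phi(x;y)$ has the \emph{independence property} if the sets $\phi(M;b)$ have infinite VC-dimension in some model $M$ of the theory. A theory is \emph{NIP} if none of its formulas has this property. In continuous logic, Hilbert spaces are stable \cite{BBHU}, which is stronger than being NIP. One might therefore hope to find their inner product inside some tame classical structure. Theorem \ref{disambiguation} shows that this is impossible.

\begin{cor}
Let $M$ be a model of a classical first order theory $T$, let $A\subseteq M$, and let $F$ be a continuous real-valued function on the type space $S_{xy}(A)$. Suppose that for every $n$ there are tuples $a_u$ and $b_u$ in $M$, indexed by $u\in S^{n-1}$, such that
\[
F\big(\mathrm{tp}(a_u,b_w/A)\big)=\langle u,w\rangle\qquad\text{for all }u,w\in S^{n-1}.
\]
Then $T$ is not NIP.
\end{cor}

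\begin{proof}
The sets $\{F\ge\frac12\}$ and $\{F\le-\frac12\}$ are disjoint and closed in $S_{xy}(A)$. By compactness, some formula $\phi(x;y)$ over $A$ holds on the first and fails on the second. For each $n$, the sets
\[
\{u\in S^{n-1}\mid M\models\phi(a_u;b_w)\},\qquad w\in S^{n-1},
\]
disambiguate the halfspaces with margin $\frac12$. By Theorem \ref{disambiguation}, their VC-dimension tends to infinity with $n$. Hence $\phi$ has the independence property.
\end{proof}

\end{document}
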